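# Deterministic Generalized Colorful Linear Programming with Three Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C_1,\dots,C_k\subset\mathbb{Q}^d$ be finite sets that each have a point $\boldsymbol b$ in their positive span, and let $l_1,\dots,l_k$ be nonnegative integers with sum at least $d$. By the colorful Carathéodory theorem, $\boldsymbol b$ is a nonnegative combination that uses at most $l_i$ points from each $C_i$. Meunier, Mulzer, Sarrabezolles, and Stein showed how to compute such a combination in weakly polynomial time for $k=2$. For more colors, the only polynomial-time algorithm we know of is a recent randomized one by Hajiaghayi.

We give a deterministic weakly polynomial algorithm for $k=3$. For $k=2$, we give a deterministic strongly polynomial algorithm, provided that each class is linearly independent or comes with a nonnegative representation of $\boldsymbol b$. Neither algorithm needs general position. The deterministic problem for four or more colors remains open.

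## 1 Introduction

Carathéodory's theorem says that a vector in the positive span of a set in $\mathbb{R}^d$ is a nonnegative combination of at most $d$ of its points. Bárány proved that these points can be drawn from $d$ different sets, the *color classes*. We write $\operatorname{pos}(C)$ for the set of nonnegative linear combinations of $C$.

**Theorem 1 ([2])** *If $\boldsymbol b\in\mathbb{R}^d$ lies in the positive span of each of $d$ nonempty sets $C_1,\dots,C_d\subset\mathbb{R}^d$, then $\boldsymbol b\in\operatorname{pos}(\{\boldsymbol c_1,\dots,\boldsymbol c_d\})$ for some $\boldsymbol c_1\in C_1,\dots,\boldsymbol c_d\in C_d$.*

Bárány and Onn [3] began the algorithmic study of this theorem. Meunier, Mulzer, Sarrabezolles, and Stein [7] introduced *generalized colorful linear programming* (GCLP). Here, there are $k$ color classes with budgets $l_1,\dots,l_k$, and an $(l_1,\dots,l_k)$-*colorful choice* takes at most $l_i$ points from $C_i$. A point that occurs in several classes is charged only to the class from which it is taken. The task is to find a colorful choice $C$ with $\boldsymbol b\in\operatorname{pos}(C)$. This is NP-hard in general. However, if $\boldsymbol b\in\operatorname{pos}(C_i)$ for all $i$ and $\sum_i l_i\ge d$, then Theorem 1, applied to copies of the classes, guarantees a solution. For points in general position, no smaller total budget suffices.

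The main algorithmic result of [7] solves this case for $k=2$ in weakly polynomial time, by binary search in a one-parameter family of linear programs. The same authors later placed the problem for arbitrary $k$ in PPAD ∩ PLS [8]. They also identified an obstacle at three colors [8, Section 5]. There, the binary search becomes a two-dimensional Sperner problem, which is PPAD-complete in general. Mulzer and Stein [9] gave a deterministic polynomial-time algorithm that takes at most $\lceil\varepsilon d\rceil$ points from each of sufficiently many classes, for fixed $\varepsilon>0$, but it does not attain the optimal total budget. Recently, Hajiaghayi [4] obtained a Las Vegas algorithm for the colorful Carathéodory problem with any number of colors. It relies on random sampling and on approximating mixed volumes, and its expected running time is polynomial in the bit size of the input. To our knowledge, two colors have remained the limit of deterministic polynomial-time algorithms with the optimal budget.

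We improve the result of [7] in two ways, for rational input and without assuming general position.

- For **three colors** and any budgets with $l_1+l_2+l_3\ge d$, we find a solution in deterministic weakly polynomial time (Theorem 9).
- For **two colors**, we find a solution in deterministic strongly polynomial time, if each class is linearly independent or comes with a nonnegative representation of $\boldsymbol b$ (Theorem 4). For classes of size at most $d$, this takes $O(d^4\log d)$ arithmetic operations.

Compared with [4], the gain is determinism and, for two colors, an operation count that does not depend on the bit size. We do not derandomize [4] for $k\ge4$.

The two-color algorithm passes to smaller and smaller faces of the feasible region, using a chain of facets read off from a planar section. Chains of facets are familiar from diameter bounds for polytopes [6]. The algorithm also preserves an upper bound on a linear cost. This lets us change the points of two colors wholesale while the coefficients of the third color stay nonnegative. We use such steps to decrease the product of these coefficients until one of them vanishes. Logarithmic potentials and steps measured relative to the current coordinates are ideas from interior-point methods [5]. To choose the direction of a step, we use the sign argument from Bang's solution of the plank problem [1].

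## 2 Generalized Colorful Linear Programming with Few Colors

We denote by $\operatorname{supp}(\boldsymbol x)$ the set of indices of the nonzero coordinates of $\boldsymbol x$. Inequalities between vectors are coordinatewise.

We use the following standard facts [10]. Rational linear programs can be solved in polynomial time. Every nonempty face of a rational polyhedron contains a point whose bit size is polynomial in that of the defining system. Gaussian elimination is *strongly polynomial*: the number of arithmetic operations and comparisons is polynomial in the number of input entries, and all intermediate numbers have polynomial bit size.

### 2.1 Rounding to a Vertex

Let $B\in\mathbb{Q}^{r\times n}$, $\boldsymbol e\in\mathbb{Q}^r$, and
$$P=\{\boldsymbol x\in\mathbb{R}^n \mid B\boldsymbol x=\boldsymbol e,\ \boldsymbol x\ge\boldsymbol 0\}.$$
A point of $P$ is a vertex if and only if the columns in its support are linearly independent. In particular, a vertex has at most $r$ nonzero coordinates. The next lemma is the usual proof of Carathéodory's theorem, with an objective function added.

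**Lemma 2** *Let $F$ be either a linear function with positive rational coefficients or the product of some of the coordinates. Given a rational $\boldsymbol x\in P$, we can compute a vertex $\boldsymbol v$ of $P$ with $\operatorname{supp}(\boldsymbol v)\subseteq\operatorname{supp}(\boldsymbol x)$ and $F(\boldsymbol v)\le F(\boldsymbol x)$. This takes $O((r+n)^3)$ arithmetic operations on numbers of polynomial bit size.*

**Proof.** On the nonnegative orthant, $F$ is nondecreasing in each coordinate, and its minimum over a segment is attained at an endpoint. For a product, the latter follows from the concavity of the geometric mean.

If $\boldsymbol x$ is not a vertex, take a nonzero $\boldsymbol u\in\ker B$ with minimal support inside $\operatorname{supp}(\boldsymbol x)$. We may assume that $\boldsymbol u$ has a positive entry. If $\boldsymbol u\ge\boldsymbol 0$, move in direction $-\boldsymbol u$ until a further coordinate vanishes. Otherwise, the line $\boldsymbol x+\mathbb{R}\boldsymbol u$ meets $P$ in a segment, and we move to an endpoint that minimizes $F$. In both cases, the support shrinks and $F$ does not increase. We reach a vertex after at most $n$ steps.

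We read off $\boldsymbol u$ from a reduced row echelon form of the columns in the support. Deleting a column requires at most one pivot, which gives the operation count. After scaling $B$ to be integral, we can scale $\boldsymbol u$ so that its nonzero entries are subdeterminants of $B$, up to sign. Each update has the form $\boldsymbol x\leftarrow\boldsymbol x-(x_j/u_j)\boldsymbol u$. If we keep $\boldsymbol x$ over a common denominator, an update therefore adds only polynomially many bits. ◻

### 2.2 Two Colors

Partition the columns of $B$ as $[n]=I_1\cup I_2$, and let $l_1,l_2$ be nonnegative integers with $l_1+l_2\ge r$. We call $\boldsymbol x$ *$i$-sparse* if $|\operatorname{supp}(\boldsymbol x)\cap I_i|\le l_i$, and *sparse* if it is both 1-sparse and 2-sparse. Every vertex of $P$ is 1-sparse or 2-sparse. Shrinking the support preserves each of these properties.

**Lemma 3** *Let $\boldsymbol c\in\mathbb{Q}^n$ have positive entries. Given a rational 1-sparse point $\boldsymbol v\in P$ and a rational 2-sparse point $\boldsymbol w\in P$, we can compute in strongly polynomial time a sparse vertex $\boldsymbol x$ of $P$ such that*

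*(i) $\operatorname{supp}(\boldsymbol x)\subseteq\operatorname{supp}(\boldsymbol v)\cup\operatorname{supp}(\boldsymbol w)$, and*

*(ii) $\boldsymbol c^T\boldsymbol x\le\max\{\boldsymbol c^T\boldsymbol v,\boldsymbol c^T\boldsymbol w\}$.*

**Proof.** Let $\Gamma$ be the maximum in (ii). In this proof, *rounding* means applying Lemma 2 with $F(\boldsymbol x)=\boldsymbol c^T\boldsymbol x$. We first round $\boldsymbol v$ and $\boldsymbol w$. From then on, we maintain a 1-sparse vertex $\boldsymbol v$ and a 2-sparse vertex $\boldsymbol w$, both of cost at most $\Gamma$. Each iteration strictly shrinks the set $J=\operatorname{supp}(\boldsymbol v)\cup\operatorname{supp}(\boldsymbol w)$.

If $\boldsymbol v$ or $\boldsymbol w$ is sparse, we return it. Otherwise, $\boldsymbol v\neq\boldsymbol w$, and $|J\cap I_i|\ge l_i+1$ for $i=1,2$. Thus $|J|\ge r+2$, so there is a vector $\boldsymbol u\in\ker B$ with support in $J$ that is linearly independent of $\boldsymbol w-\boldsymbol v$. Set
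$$E=\boldsymbol v+\operatorname{span}(\boldsymbol w-\boldsymbol v,\boldsymbol u),\qquad \Pi=\{\boldsymbol x\in E\mid x_j\ge0\text{ for }j\in J,\ \boldsymbol c^T\boldsymbol x\le\Gamma\}.$$
The coordinates outside $J$ vanish on the plane $E$. Hence $\Pi\subseteq P$, and $\Pi$ is bounded because $\boldsymbol c$ is positive. The midpoint of $\boldsymbol v$ and $\boldsymbol w$ lies in $\Pi$ and is positive on all of $J$, so $\Pi$ contains a half-disk. Therefore, $\Pi$ is a two-dimensional polygon. Since $\boldsymbol v$ and $\boldsymbol w$ are vertices of $P$, they are vertices of $\Pi$.

At most one edge of $\Pi$ is defined by the cost constraint; if the cost is constant on $E$, this constraint is redundant and defines none. On every other edge, some coordinate $x_j$ with $j\in J$ vanishes. One of the two boundary paths from $\boldsymbol v$ to $\boldsymbol w$ avoids the exceptional edge. Let $\boldsymbol z_0=\boldsymbol v,\boldsymbol z_1,\dots,\boldsymbol z_m=\boldsymbol w$ be its vertices, where $m\le|J|$. Let $\hat{\boldsymbol z}_a$ be the result of rounding $\boldsymbol z_a$.

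Now $\hat{\boldsymbol z}_0$ is 1-sparse, $\hat{\boldsymbol z}_m$ is 2-sparse, and every $\hat{\boldsymbol z}_a$ has at least one of the two properties. Binary search finds, with $O(\log n)$ roundings, an index $a$ such that $\hat{\boldsymbol z}_a$ is 1-sparse and $\hat{\boldsymbol z}_{a+1}$ is 2-sparse. Both have cost at most $\Gamma$ and support in $J$. Moreover, some coordinate $j\in J$ vanishes on the edge from $\boldsymbol z_a$ to $\boldsymbol z_{a+1}$, and hence in both rounded points. We take these two points as the new $\boldsymbol v$ and $\boldsymbol w$.

There are at most $n$ iterations, each with $O((r+n)^3\log n)$ operations. Every iteration starts from two vertices of $P$, so bit sizes do not accumulate. ◻

Let $B$ consist of the points of $C_1$ and $C_2$, let $\boldsymbol e=\boldsymbol b$, and let $\boldsymbol c$ be the all-ones vector. A representation of $\boldsymbol b$ by $C_2$ alone is 1-sparse, and a representation by $C_1$ alone is 2-sparse. For a linearly independent class, Gaussian elimination finds the representation. Lemma 3 now gives the following theorem.

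**Theorem 4** *Let $\boldsymbol b\in\mathbb{Q}^d$, and let $C_1,C_2\subset\mathbb{Q}^d$ be finite sets with $\boldsymbol b\in\operatorname{pos}(C_i)$ for $i=1,2$. Suppose that each $C_i$ is linearly independent or is given with a nonnegative representation of $\boldsymbol b$. For any nonnegative integers with $l_1+l_2\ge d$, an $(l_1,l_2)$-colorful choice $C$ with $\boldsymbol b\in\operatorname{pos}(C)$ can be computed in deterministic strongly polynomial time. If $|C_1|,|C_2|\le d$, then $O(d^4\log d)$ arithmetic operations suffice.*

### 2.3 Three Colors

Now suppose that $\boldsymbol b\in\operatorname{pos}(C_i)$ for $i=1,2,3$ and that $l_1+l_2+l_3\ge d$. We may assume $\boldsymbol b\ne\boldsymbol 0$. By linear programming and Lemma 2, we replace each class by a linearly independent subset that represents $\boldsymbol b$ with positive coefficients. We multiply each point by its coefficient, and then multiply all points and $\boldsymbol b$ by a common denominator. Now all data are integral, and the points of each class sum to $\boldsymbol b$. Let $L$ be the bit size of the resulting instance. It is polynomial in the original size.

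For $i=1,2$, add a copy of $-\boldsymbol b$ to class $i$. Let $A\in\mathbb{Z}^{d\times n}$ have the two extended classes as its columns, with index sets $I_1$ and $I_2$. Write $\boldsymbol 1_i\in\mathbb{R}^n$ for the indicator vector of $I_i$, and $\boldsymbol p_i$ for the indicator vector of $I_i$ without the added column. Then
$$A\boldsymbol 1_i=\boldsymbol 0\quad\text{and}\quad A\boldsymbol p_i=\boldsymbol b\qquad(i=1,2).\tag{1}$$
As before, sparseness refers to $I_1,I_2$ and $l_1,l_2$.

The algorithm maintains a matrix $M\in\mathbb{Z}^{d\times h}$, whose columns form a subset of $C_3$, and a vertex $(\boldsymbol x^0,\boldsymbol y^0)$ of
$$P_M=\{(\boldsymbol x,\boldsymbol y)\ge\boldsymbol 0\mid A\boldsymbol x+M\boldsymbol y=\boldsymbol b\}$$
such that $\boldsymbol x^0$ is sparse and all coordinates of $\boldsymbol y^0$ are positive. As long as $h>l_3$, it decreases the potential $\Phi(\boldsymbol y)=y_1\cdots y_h$. We fix such a state with $h>l_3$ and construct one round.

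First, we eliminate $\boldsymbol y$. Let $R\in\mathbb{Q}^{(d-h)\times d}$ be a matrix whose kernel is the column space of $M$, and set
$$W=\{\boldsymbol x\mid RA\boldsymbol x=R\boldsymbol b\},\qquad V=\ker(RA),\qquad D=-\operatorname{diag}(\boldsymbol y^0)^{-1}(M^TM)^{-1}M^TA.$$
For $\boldsymbol x\in W$, the equation $A\boldsymbol x+M\boldsymbol y=\boldsymbol b$ has a unique solution $\boldsymbol y=\boldsymbol y(\boldsymbol x)$, namely
$$y_\nu(\boldsymbol x)=y^0_\nu(1+t_\nu)\quad\text{for }\nu\in[h],\qquad\text{where }\boldsymbol t=D(\boldsymbol x-\boldsymbol x^0).\tag{2}$$
Since $(\boldsymbol x^0,\boldsymbol y^0)$ is a vertex, these data have bit size polynomial in $L$. The space $W$ is defined by $d-h\le l_1+l_2-1$ equations. Thus, we can add one more equation and still apply Lemma 3. This equation will force $\Phi$ to decrease, and the cost bound in Lemma 3 will keep $\boldsymbol y$ nonnegative.

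For $\boldsymbol\eta=(\eta_1,\eta_2)\ge\boldsymbol 0$, define
$$\boldsymbol s(\boldsymbol\eta)=\boldsymbol x^0+\eta_1\boldsymbol 1_1+\eta_2\boldsymbol 1_2,$$
$$Q(\boldsymbol\eta)=\{\boldsymbol z\in V\mid-\boldsymbol s(\boldsymbol\eta)\le\boldsymbol z\le\boldsymbol s(\boldsymbol\eta)\},\qquad\rho(\boldsymbol\eta)=\max_{\boldsymbol z\in Q(\boldsymbol\eta)}\|D\boldsymbol z\|_\infty.$$
By (1), we have
$$\boldsymbol s(\boldsymbol\eta)\in W\quad\text{and}\quad D(\boldsymbol s(\boldsymbol\eta)-\boldsymbol x^0)=\boldsymbol 0.\tag{3}$$
Since $Q(\boldsymbol\eta)$ is symmetric, we can compute $\rho(\boldsymbol\eta)$ and a maximizer by solving $h$ linear programs.

**Lemma 5** *The function $\rho$ has the following properties.*

*(i) It is nondecreasing in both arguments, and $\rho(2\boldsymbol\eta)\le2\rho(\boldsymbol\eta)$.*

*(ii) We have $\rho(0,0)=0$, $\rho(1,0)\ge1$, and $\rho(0,1)\ge1$.*

*(iii) There is an integer $K=2^{\operatorname{poly}(L)}$, depending only on $L$, such that $\rho(\eta_1+\tau,\eta_2+\tau)\le\rho(\boldsymbol\eta)+K\tau$ for all $\boldsymbol\eta\ge\boldsymbol 0$ and $\tau\ge0$.*

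**Proof.** (i): The vector $\boldsymbol s(\boldsymbol\eta)$ is nondecreasing in $\boldsymbol\eta$, and $\boldsymbol s(2\boldsymbol\eta)\le2\boldsymbol s(\boldsymbol\eta)$.

(ii): A vector $\boldsymbol z\in Q(0,0)$ has its support in $\operatorname{supp}(\boldsymbol x^0)$, and $A\boldsymbol z$ lies in the column space of $M$. Since $(\boldsymbol x^0,\boldsymbol y^0)$ is a vertex and $\boldsymbol y^0$ is positive, the columns of $A$ in $\operatorname{supp}(\boldsymbol x^0)$ together with those of $M$ are linearly independent. Hence $\boldsymbol z=\boldsymbol 0$.

Next, $\boldsymbol p_1\in W$ and $\boldsymbol y(\boldsymbol p_1)=\boldsymbol 0$ by (1). The vector $\boldsymbol z=\boldsymbol p_1-\boldsymbol x^0\in V$ satisfies $|z_j|\le x^0_j+1$ on $I_1$ and $|z_j|=x^0_j$ on $I_2$. Thus $\boldsymbol z\in Q(1,0)$. By (2), all coordinates of $D\boldsymbol z$ equal $-1$, so $\rho(1,0)\ge1$. The bound on $\rho(0,1)$ is symmetric.

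(iii): Let $\boldsymbol d_\nu^T$ be a row of $D$. By linear programming duality,
$$\max_{\boldsymbol z\in Q(\boldsymbol\eta)}\boldsymbol d_\nu^T\boldsymbol z=\min\bigl\{\boldsymbol s(\boldsymbol\eta)^T(\boldsymbol\mu^++\boldsymbol\mu^-)\ \big|\ (RA)^T\boldsymbol\pi+\boldsymbol\mu^+-\boldsymbol\mu^-=\boldsymbol d_\nu,\ \boldsymbol\mu^\pm\ge\boldsymbol 0\bigr\}.$$
The dual feasible region does not depend on $\boldsymbol\eta$, and its description has size polynomial in $L$. Its optimal face therefore contains a point with $\|\boldsymbol\mu^++\boldsymbol\mu^-\|_1\le K$, for a suitable $K=2^{\operatorname{poly}(L)}$. Adding $\tau$ to both arguments increases the objective value of this point by at most $K\tau$. The claim follows by taking the maximum over $\nu$. ◻

Set $\rho_0=1/(6n)$, and let $q$ be the least positive integer with $K2^{1-q}\le\rho_0$. Then $q$ is polynomial in $L$. We now connect the two axes of the $\boldsymbol\eta$-plane by a short sequence on which $\rho$ stays close to $\rho_0$.

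**Lemma 6** *In polynomial time, we can compute $\boldsymbol\eta^0,\dots,\boldsymbol\eta^m\ge\boldsymbol 0$, with $1\le m\le2q$, such that*

*(i) $\eta^0_1=0$ and $\eta^m_2=0$;*

*(ii) $\rho_0<\rho(\boldsymbol\eta^a)\le3\rho_0$ for all $a$; and*

*(iii) for each $a<m$, either $\boldsymbol\eta^a\le\boldsymbol\eta^{a+1}$ or $\boldsymbol\eta^{a+1}\le\boldsymbol\eta^a$.*

**Proof.** Let $\tau_0=0$, and let $\tau_\alpha=2^{\alpha-q}$ for $\alpha\in[q]$. Call a pair $(\alpha,\beta)\in\{0,\dots,q\}^2$ *large* if $\rho(\tau_\alpha,\tau_\beta)>\rho_0$, and *small* otherwise. By Lemma 5, increasing an index keeps a large pair large. Furthermore, $(0,0)$ is small, while $(q,0)$ and $(0,q)$ are large.

Start at the large pair $(0,\beta)$ with the least $\beta$. While the current pair $(\alpha,\beta)$ has $\beta>0$, move to $(\alpha,\beta-1)$ if that pair is large, and to $(\alpha+1,\beta)$ otherwise. In the second case, we have $\alpha<q$, because $(\alpha,\beta-1)$ is small and $(q,0)$ is large. The walk makes at least one and at most $2q$ moves. The visited points $(\tau_\alpha,\tau_\beta)$ satisfy (i), (iii), and the lower bound in (ii).

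For the upper bound, write $\alpha^-=\max\{\alpha-1,0\}$. We claim that $(\alpha^-,\beta^-)$ is small for every visited pair $(\alpha,\beta)$. This holds at the start by the choice of $\beta$. It is preserved when $\beta$ decreases. After a move from $(\alpha,\beta)$ to $(\alpha+1,\beta)$, it holds because $(\alpha,\beta-1)$ is small. Since $\tau_\alpha\le2\tau_{\alpha^-}+\tau_1$ for all $\alpha$, Lemma 5 gives
$$\rho(\tau_\alpha,\tau_\beta)\le2\rho(\tau_{\alpha^-},\tau_{\beta^-})+K\tau_1\le3\rho_0.\qquad ◻$$

We need a single hyperplane that meets all the sets $\boldsymbol s(\boldsymbol\eta^a)+Q(\boldsymbol\eta^a)$. In the coordinates $\boldsymbol t$ from (2), its normal should be close to the gradient of $\ln\Phi$ at $\boldsymbol t=\boldsymbol 0$, which is the all-ones vector $\boldsymbol 1\in\mathbb{R}^h$. We find this normal by a local-search version of Bang's argument [1].

**Lemma 7** *Let $\boldsymbol f_0,\dots,\boldsymbol f_m\in\mathbb{Q}^h$ satisfy $\|\boldsymbol f_a\|_\infty=1$, and let $0<\theta\le1/(m+1)$ be rational. In time polynomial in the input size and $1/\theta$, we can compute $\boldsymbol g\in\mathbb{Q}^h$ with*
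$$\|\boldsymbol g-\boldsymbol 1\|_\infty\le(m+1)\theta\qquad\text{and}\qquad|\boldsymbol g^T\boldsymbol f_a|\ge\theta/2\quad\text{for all }a.$$

**Proof.** Start with arbitrary signs $\sigma_a\in\{-1,1\}$, and let $\boldsymbol g=\boldsymbol 1+\theta\sum_a\sigma_a\boldsymbol f_a$. The first inequality holds for every choice of signs, and it implies $\|\boldsymbol g\|_2^2\le4h$. While there is an index $a$ with $|\boldsymbol g^T\boldsymbol f_a|<\theta/2$, flip $\sigma_a$. This increases $\|\boldsymbol g\|_2^2$ by
$$4\theta^2\|\boldsymbol f_a\|_2^2-4\theta\sigma_a\boldsymbol g^T\boldsymbol f_a\ge2\theta^2,$$
where $\sigma_a$ and $\boldsymbol g$ denote the values before the flip. Hence, there are at most $2h/\theta^2$ flips. ◻

We use the parameters
$$\theta=\frac{\rho_0}{4h(2q+1)^2}\qquad\text{and}\qquad\delta=\frac{\theta\rho_0}{2}.$$
Both $1/\theta$ and $1/\delta$ are bounded by a polynomial in $L$.

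**Lemma 8** *In time polynomial in $L$, we can compute a vertex $(\boldsymbol x',\boldsymbol y')$ of $P_M$ such that $\boldsymbol x'$ is sparse and $\Phi(\boldsymbol y')\le e^{-\delta/2}\Phi(\boldsymbol y^0)$.*

**Proof.** *The hyperplane.* Take the sequence from Lemma 6, and write $\boldsymbol s^a=\boldsymbol s(\boldsymbol\eta^a)$. For each $a$, compute $\boldsymbol z^a\in Q(\boldsymbol\eta^a)$ with $\|D\boldsymbol z^a\|_\infty>\rho_0$. Apply Lemma 7 to the vectors $D\boldsymbol z^a/\|D\boldsymbol z^a\|_\infty$. We obtain $\boldsymbol g=\boldsymbol 1+\boldsymbol\gamma$ with
$$|\boldsymbol g^TD\boldsymbol z^a|\ge\delta\quad\text{for all }a,\qquad\text{and}\qquad\|\boldsymbol\gamma\|_2^2\le h(2q+1)^2\theta^2=\delta/2.\tag{4}$$
Define
$$P'=\{\boldsymbol x\in W\mid\boldsymbol g^TD(\boldsymbol x-\boldsymbol x^0)=-\delta,\ \boldsymbol x\ge\boldsymbol 0\}.$$
This polyhedron has $d-h+1\le l_1+l_2$ equations, so the results of Section 2.2 apply to it.

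*A sparse point on the hyperplane.* For $a=0,\dots,m$, let
$$\boldsymbol u^a=\boldsymbol s^a-\frac{\delta}{\boldsymbol g^TD\boldsymbol z^a}\,\boldsymbol z^a.$$
By (4), the coefficient of $\boldsymbol z^a$ has absolute value at most 1, so $\boldsymbol 0\le\boldsymbol u^a\le2\boldsymbol s^a$. Together with (3), this gives $\boldsymbol u^a\in P'$. Since $\eta^0_1=0$, the vector $\boldsymbol s^0$ agrees with $\boldsymbol x^0$ on $I_1$. Hence $\boldsymbol u^0$ is 1-sparse. Likewise, $\boldsymbol u^m$ is 2-sparse.

Define a positive cost vector $\boldsymbol c^a$ by $c^a_j=1/s^a_j$ if $s^a_j>0$, and $c^a_j=1$ otherwise. Then $(\boldsymbol c^a)^T\boldsymbol u^a\le2n$. Lemma 2 rounds $\boldsymbol u^a$ to a vertex $\boldsymbol v^a$ of $P'$ with
$$\operatorname{supp}(\boldsymbol v^a)\subseteq\operatorname{supp}(\boldsymbol u^a)\subseteq\operatorname{supp}(\boldsymbol s^a)\qquad\text{and}\qquad(\boldsymbol c^a)^T\boldsymbol v^a\le2n.\tag{5}$$
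The vertex $\boldsymbol v^0$ is 1-sparse, $\boldsymbol v^m$ is 2-sparse, and every $\boldsymbol v^a$ has at least one of the two properties. Hence, there is an index $a$ such that $\boldsymbol v^a$ is 1-sparse and $\boldsymbol v^{a+1}$ is 2-sparse.

By Lemma 6(iii), one of $\boldsymbol\eta^a$ and $\boldsymbol\eta^{a+1}$ dominates the other. Call the larger one $\boldsymbol\eta$, write $\boldsymbol s=\boldsymbol s(\boldsymbol\eta)$, and let $\boldsymbol c$ be its cost vector. We have $\boldsymbol s\ge\boldsymbol s^a$ and $\boldsymbol s\ge\boldsymbol s^{a+1}$. Thus, by (5), both $\boldsymbol v^a$ and $\boldsymbol v^{a+1}$ have their support in $\operatorname{supp}(\boldsymbol s)$ and have $\boldsymbol c$-cost at most $2n$. Lemma 3 yields a sparse point $\boldsymbol x\in P'$ with the same two properties. In particular, $\boldsymbol 0\le\boldsymbol x\le2n\boldsymbol s$.

*Feasibility.* The last inequality shows that $(\boldsymbol x-\boldsymbol s)/(2n)\in Q(\boldsymbol\eta)$. Set $\boldsymbol t=D(\boldsymbol x-\boldsymbol x^0)$. By (3) and Lemma 6(ii),
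$$\|\boldsymbol t\|_\infty=\|D(\boldsymbol x-\boldsymbol s)\|_\infty\le2n\cdot3\rho_0=1.$$
By (2), we get $\boldsymbol y(\boldsymbol x)\ge\boldsymbol 0$, so $(\boldsymbol x,\boldsymbol y(\boldsymbol x))\in P_M$.

*Progress.* For $t\in[-1,1]$, we have $1+t\le\exp(t-t^2/4)$. This is clear for $t=-1$. On $(-1,1]$, the function $t-t^2/4-\ln(1+t)$ has derivative $t(1-t)/(2(1+t))$, so it attains its minimum, zero, at $t=0$.

The equation $\boldsymbol g^T\boldsymbol t=-\delta$ says that $\sum_\nu t_\nu=-\delta-\boldsymbol\gamma^T\boldsymbol t$. Using $-\gamma_\nu t_\nu-t_\nu^2/4\le\gamma_\nu^2$ and (4), we obtain
$$\frac{\Phi(\boldsymbol y(\boldsymbol x))}{\Phi(\boldsymbol y^0)}=\prod_{\nu=1}^h(1+t_\nu)\le\exp\Bigl(-\delta+\sum_{\nu=1}^h\bigl(-\gamma_\nu t_\nu-t_\nu^2/4\bigr)\Bigr)\le\exp\bigl(-\delta+\|\boldsymbol\gamma\|_2^2\bigr)\le e^{-\delta/2}.$$

Finally, we apply Lemma 2 to $(\boldsymbol x,\boldsymbol y(\boldsymbol x))\in P_M$ with $F=\Phi$. This gives the required vertex, since neither the support nor the potential grows. The construction consists of a fixed number of stages, each of which takes polynomial time on data of size polynomial in $L$. ◻

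It remains to put the rounds together. Initially, $M$ consists of all points of $C_3$, and $(\boldsymbol x^0,\boldsymbol y^0)=(\boldsymbol 0,\boldsymbol 1)$. This is a vertex of $P_M$, because $C_3$ is linearly independent and sums to $\boldsymbol b$. While $h>l_3$, we replace the current vertex by the one from Lemma 8. We then delete every zero coordinate of $\boldsymbol y'$ together with its column of $M$. The result is a vertex of the new $P_M$, with sparse $\boldsymbol x$-part and positive $\boldsymbol y$-part.

Let $\Delta$ be the largest absolute value of a subdeterminant of the integer matrix formed by $A$, $C_3$, and $\boldsymbol b$. Then $\ln\Delta$ is polynomial in $L$. By Cramer's rule, every nonzero coordinate of a vertex of $P_M$ lies in $[1/\Delta,\Delta]$. Hence $\Delta^{-h}\le\Phi(\boldsymbol y^0)\le\Delta^h$ at the start of every round. By Lemma 8, a column of $M$ is deleted after at most $1+4h\delta^{-1}\ln\Delta$ rounds. There are at most $d$ columns to delete, so the total number of rounds is polynomial in $L$. Every round starts from a vertex of a system with the original coefficients, so bit sizes do not accumulate.

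At termination, $\boldsymbol x^0$ is sparse and $h\le l_3$. Let $\lambda\ge0$ be the total weight of the two added columns $-\boldsymbol b$. The other columns in the support form an $(l_1,l_2,l_3)$-colorful choice, and their weighted sum is $(1+\lambda)\boldsymbol b$. Dividing by $1+\lambda$ and undoing the initial scaling proves our main theorem.

**Theorem 9** *Let $\boldsymbol b\in\mathbb{Q}^d$, and let $C_1,C_2,C_3\subset\mathbb{Q}^d$ be finite sets with $\boldsymbol b\in\operatorname{pos}(C_i)$ for $i=1,2,3$. Let $l_1,l_2,l_3$ be nonnegative integers with $l_1+l_2+l_3\ge d$. An $(l_1,l_2,l_3)$-colorful choice $C$, together with a nonnegative representation of $\boldsymbol b$ by $C$, can be computed deterministically in time polynomial in the bit size of the input.*

## 3 Applications of the Algorithms

We first state the convex form of Theorem 9. In particular, it shows that with three classes, at most $\lceil(d+1)/3\rceil$ points per class can be achieved in deterministic polynomial time.

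**Corollary 10** *Let $C_1,C_2,C_3\subset\mathbb{Q}^d$ be finite sets with $\boldsymbol 0\in\operatorname{conv}(C_i)$ for $i=1,2,3$. For nonnegative integers with $l_1+l_2+l_3\ge d+1$, an $(l_1,l_2,l_3)$-colorful choice $C$ with $\boldsymbol 0\in\operatorname{conv}(C)$ can be computed in deterministic polynomial time.*

**Proof.** Append a coordinate 1 to every point, and apply Theorem 9 in dimension $d+1$ with $\boldsymbol b=(0,\dots,0,1)^T$. ◻

By duality, we also obtain an algorithmic colorful Helly theorem for three families of halfspaces.

**Corollary 11** *Consider three infeasible finite systems of rational inequalities $\boldsymbol a^T\boldsymbol\xi\le\beta$ in $d$ variables, and nonnegative integers with $l_1+l_2+l_3\ge d+1$. In deterministic polynomial time, we can select at most $l_i$ inequalities from the $i$th system, for $i=1,2,3$, so that the selected inequalities have no common solution.*

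**Proof.** By Farkas' lemma, a system is infeasible if and only if $(\boldsymbol 0,-1)\in\mathbb{R}^{d+1}$ lies in the positive span of its vectors $(\boldsymbol a,\beta)$. Apply Theorem 9 to these vectors. ◻

Finally, Lemma 3 does not require that either color can represent the right-hand side on its own. It therefore gives a discrete intermediate value theorem for linear programs with colored columns.**Corollary 12** *Let $P$ be as in Section 2.1, with each column colored red or blue, and suppose that every vertex has exactly $r$ nonzero coordinates. Let $\boldsymbol c$ be a positive rational cost vector. Suppose we are given vertices $\boldsymbol v$ and $\boldsymbol w$ with $a$ and $a'$ red columns in their supports, and an integer $l$ with $a\le l\le a'$. Then a vertex with exactly $l$ red columns in its support, and with cost at most $\max\{\boldsymbol c^T\boldsymbol v,\boldsymbol c^T\boldsymbol w\}$, can be computed in deterministic strongly polynomial time.*

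**Proof.** Let $I_1$ be the set of red columns, and set $l_1=l$ and $l_2=r-l$. Then $\boldsymbol v$ is 1-sparse and $\boldsymbol w$ is 2-sparse. The vertex returned by Lemma 3 has $r$ nonzero coordinates, so it meets both budgets with equality. ◻

## References

[1] Thøger Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

[2] Imre Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152, 1982.

[3] Imre Bárány and Shmuel Onn. Colourful linear programming and its relatives. *Mathematics of Operations Research*, 22:550–567, 1997.

[4] Mohammad Hajiaghayi. Exact Tverberg partitions and colorful Carathéodory in polynomial time. arXiv:2612.17339, 2026.

[5] Narendra Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[6] David G. Larman. Paths on polytopes. *Proceedings of the London Mathematical Society* (3), 20:161–178, 1970.

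[7] Frédéric Meunier, Wolfgang Mulzer, Pauline Sarrabezolles, and Yannik Stein. Generalized colorful linear programming and further applications. In *EuroCG 2016*.

[8] Frédéric Meunier, Wolfgang Mulzer, Pauline Sarrabezolles, and Yannik Stein. The rainbow at the end of the line — a PPAD formulation of the colorful Carathéodory theorem with applications. In *SODA 2017*. arXiv:1608.01921.

[9] Wolfgang Mulzer and Yannik Stein. Computational aspects of the colorful Carathéodory theorem. In *SoCG 2015*. Full version: arXiv:1412.3347.

[10] Alexander Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
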